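\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\def\H{\mathcal{H}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\djn}{\mathrm{dj}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcounter{defin} \newcounter{lemma} \newcounter{theorem}
\newenvironment{lemma}{\par\medskip\refstepcounter{lemma}\textbf{Lemma \thelemma.}\ \itshape}{\par\medskip}
\newenvironment{theorem}{\par\medskip\refstepcounter{theorem}\textbf{Theorem \thetheorem.}\ \itshape}{\par\medskip}
\newenvironment{definition}{\par\medskip\refstepcounter{defin}\textbf{Definition \thedefin.}\ }{\par\medskip}

\begin{document}

\title{Monotonicity of discontinuity jumps in infinite dimensions singles out the Umegaki
entropy among additive quantum relative entropies}
\author{Claude}
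\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the quantum extensions of the Kullback--Leibler divergence that are lower semicontinuous,
additive and monotone under channels. We prove that on separable Hilbert spaces the Umegaki
relative entropy is the only one whose local discontinuity jumps are never increased by channels.
For every other extension, one explicit channel turns a zero jump into a positive one.
The uniqueness fails if only finite-dimensional channels are allowed.
\end{abstract}

\section{Introduction}

The Kullback--Leibler divergence has many extensions to quantum states. The standard one is the
Umegaki relative entropy $D(\rho\|\sigma)$ \cite{Ume,OP}. It is lower semicontinuous, additive under
tensor products and monotone under channels. We will call an extension $R$ with these three
properties \emph{admissible} (Definition \ref{adm} in Section 2.2). In finite dimensions every
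admissible $R$ satisfies
\begin{equation}\label{bounds}
D(\rho\|\sigma)\leq R(\rho\|\sigma)\leq\widehat{D}(\rho\|\sigma),
\end{equation}
where $\widehat{D}$ is the Belavkin--Staszewski relative entropy \cite{BS,HP-1,Mat}.
Families joining the two bounds are constructed in \cite{MBV,CC}, and the structure of the whole
class is studied in \cite{Char}.\smallskip

Let $\{\rho_n\}$ and $\{\sigma_n\}$ be sequences of states with limits $\rho_0$ and $\sigma_0$, and let
$R(\rho_0\|\sigma_0)$ be finite. The \emph{jump} of $R$ along these sequences is
\begin{equation}\label{dj}
\djn(\{R(\rho_n\|\sigma_n)\})\doteq\limsup_{n\to+\infty}R(\rho_n\|\sigma_n)-R(\rho_0\|\sigma_0)\in[0,+\infty].
\end{equation}
Shirokov proved in \cite{NMP} that for $R=D$ every channel $\Phi$ satisfies
\begin{equation}\label{J}
\djn(\{R(\Phi(\rho_n)\|\Phi(\sigma_n))\})\leq\djn(\{R(\rho_n\|\sigma_n)\})
\end{equation}
(see \cite{LSD} for a further development). This strengthened his earlier result \cite{REC} that, for $R=D$,
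\begin{equation}\label{C}
\djn(\{R(\rho_n\|\sigma_n)\})=0\quad\Rightarrow\quad\djn(\{R(\Phi(\rho_n)\|\Phi(\sigma_n))\})=0.
\end{equation}
The proof in \cite{NMP} relies on special features of $D$, such as Donald's identity. It is natural
to ask which other admissible relative entropies have property (\ref{J}).\smallskip

In this article we show that \emph{there are none, provided that infinite-dimensional systems are allowed}.
Even the weaker property (\ref{C}) forces $R=D$. It is enough to require it for one explicit channel,
commuting input states and a second argument independent of $n$. Moreover, the asymptotic size of the jumps
created by this channel determines the least number $c\in[0,1]$ such that $R\leq(1-c)D+c\widehat{D}$ in
finite dimensions. The same construction shows that $D$ is the only admissible relative entropy for which
the monotone convergence theorem holds in the first argument (Theorem \ref{main}).

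Infinite dimension cannot be avoided here. We construct an admissible $R\neq D$ that satisfies
(\ref{J}) for all channels between finite-dimensional systems (Theorem \ref{fin}). So the known
finite-dimensional discontinuities of $\widehat{D}$ and related quantities \cite{MH} cannot account for
Theorem \ref{main}.\smallskip

Among the earlier characterizations of $D$, the closest are those of Matsumoto \cite{Mat} and of
Gour and Tomamichel \cite{GT}, who add to monotonicity and additivity a form of asymptotic continuity.
Wilming, Gallego and Eisert \cite{WGE} use superadditivity together with continuity in the first argument,
and Gour \cite{Gour} uses a catalytic comparison of binary tests. Unlike these authors, we assume agreement
with the Kullback--Leibler divergence from the outset. On the other hand, condition (\ref{C}) is purely
qualitative: it involves no rate of convergence and no additional inequality.

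\section{Preliminaries}

\subsection{Basic notations}

All Hilbert spaces are separable, and states converge in the trace norm. A \emph{quantum operation} is a
completely positive trace-non-increasing linear map, and a \emph{channel} is an operation that preserves the
trace. In finite dimensions, logarithms and negative powers of positive operators are taken on their supports.
For finite-dimensional states with $\supp\rho\subseteq\supp\sigma$ we have
$$
D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma),\qquad
\widehat{D}(\rho\|\sigma)=\Tr\rho\ln(\rho^{1/2}\sigma^{-1}\rho^{1/2}).
$$
Both quantities equal $+\infty$ if this inclusion fails. For $D$ in infinite dimensions see \cite{OP}.\smallskip

For a bounded real random variable $X$ and a real $a\neq0$ put
$$
K_a(X)=a^{-1}\ln\mathbb{E}\,e^{aX}.
$$
Let $K_0(X)=\mathbb{E}X$, and let $K_{-\infty}(X)$ and $K_{+\infty}(X)$ be the essential minimum and maximum
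of $X$. The function $a\mapsto K_a(X)$ is nondecreasing. We will use the following theorem of Mu, Pomatto,
Strack and Tamuz \cite[Theorem 1]{MPST}.\smallskip

\emph{Let $F$ be a real function of the distribution of a bounded random variable. Assume that $F(c)=c$ for
constants, that $F(X)\leq F(Y)$ if $X\leq Y$, and that $F(X+Y)=F(X)+F(Y)$ if $X$ and $Y$ are independent.
Then $F(X)=\int K_a(X)\,\mu(da)$ for a unique Borel probability measure $\mu$ on $[-\infty,+\infty]$.}

\subsection{Admissible relative entropies}

\begin{definition}\label{adm}
Let $R$ assign a value in $[0,+\infty]$ to each pair of states on the same Hilbert space. It is an
\emph{admissible relative entropy} if
\begin{itemize}
\item $R(\Phi(\rho)\|\Phi(\sigma))\leq R(\rho\|\sigma)$ for every channel $\Phi$;
\item $R$ is jointly lower semicontinuous;
\item $R(\rho\otimes\rho'\|\sigma\otimes\sigma')=R(\rho\|\sigma)+R(\rho'\|\sigma')$ for finite-dimensional states;
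\item $R(\rho\|\sigma)=D(\rho\|\sigma)$ for commuting finite-dimensional states.
\end{itemize}
\end{definition}

By the first condition, $R$ takes equal values at two pairs that can be converted into each other by channels.
In particular, it is invariant under isometric embeddings.

Let $\Pi_n$ be the projector onto the span of the vectors $e_0,\dots,e_n$ of an orthonormal basis
$\{e_i\}_{i\geq0}$, and let $\Lambda_n(\rho)=\Pi_n\rho\Pi_n+[\Tr(I-\Pi_n)\rho]\,\Pi_0$. The first two
conditions give
\begin{equation}\label{approx}
R(\rho\|\sigma)=\lim_{n\to+\infty}R(\Lambda_n(\rho)\|\Lambda_n(\sigma)).
\end{equation}
So $R$ is determined by its finite-dimensional values, and $R=D$ on all commuting pairs.

Conversely, let $R$ be defined only in finite dimensions and satisfy the four conditions there. Then
$\sup_\Phi R(\Phi(\rho)\|\Phi(\sigma))$, taken over the channels with finite-dimensional output, is an
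admissible extension of $R$. This applies to $\widehat{D}$ \cite{Mat,Hiai}, whose extension will be denoted
by the same symbol.\smallskip

We allow any nonzero positive trace class operator as the second argument by putting\footnote{This
convention differs from Lindblad's extension used in \cite{NMP}. The two agree on states.}
$$
R(\rho\|c\sigma)\doteq R(\rho\|\sigma)-\ln c,\qquad c>0.
$$
Monotonicity, additivity, the bounds (\ref{bounds}) and the formulas for $D$ and $\widehat{D}$ remain valid.
Parts (a) and (b) of the next lemma are standard (cf.\ \cite{GT}).

\begin{lemma}\label{elem}
Let $R$ be admissible. Let $\rho,\rho'$ be states and $\sigma\neq0$, $\omega\neq0$, $\tau$ positive operators,
all on finite-dimensional spaces.
\begin{enumerate}[(a)]
\item $R(\rho\oplus0\|\sigma\oplus\tau)=R(\rho\|\sigma)$.
\item If $\Phi$ is a channel and $\Phi(\sigma)\leq\omega$, then $R(\Phi(\rho)\|\omega)\leq R(\rho\|\sigma)$.
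\item If $\Psi$ is a quantum operation with $\Psi(\rho)=(1-\varepsilon)\rho'$, and if $\Psi(\sigma)\leq\omega$
and $\rho'\leq\omega$, then
$$
R(\rho\|\sigma)\geq R(\rho'\|\omega)-\varepsilon\ln\Tr\sigma-\ln2.
$$
\end{enumerate}
\end{lemma}

\emph{Proof.} (a) We may assume that $\Tr\sigma=s$ and $\Tr\tau=1-s$. The pairs
$$
(\rho\oplus0,\,\sigma\oplus\tau)\quad\textrm{and}\quad(\rho\otimes\diag(1,0),\,s^{-1}\sigma\otimes\diag(s,1-s))
$$
are converted into each other by channels that keep the first diagonal block and replace the second one by
a multiple of a fixed state. At the second pair $R$ equals $R(\rho\|s^{-1}\sigma)-\ln s=R(\rho\|\sigma)$.

(b) Let $\tau=\omega-\Phi(\sigma)$. By (a), $R(\rho\|\sigma)\geq R(\Phi(\rho)\oplus0\|\Phi(\sigma)\oplus\tau)$.
Now apply the channel that adds the two diagonal blocks.

(c) The channel $X\mapsto\Psi(X)\oplus[\Tr X-\Tr\Psi(X)]\rho'$ maps $\rho$ to
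$\rho'\otimes\diag(1-\varepsilon,\varepsilon)$. It maps $\sigma$ to an operator not exceeding
$\omega\otimes\diag(1,\Tr\sigma)$. It remains to use (b), additivity and the value of $R$ on commuting
pairs. $\Box$\smallskip

For a unit vector $\psi\in\supp\omega$ let $X_{\psi,\omega}$ be the outcome of measuring the observable
$-\ln\omega$ in the state $\pr{\psi}$. Thus
$K_a(X_{\psi,\omega})=a^{-1}\ln\langle\psi|\omega^{-a}|\psi\rangle$ for real $a\neq0$. We write
$R(\psi\|\omega)$ for $R(\pr{\psi}\,\|\,\omega)$, and we put
$\psi_\varepsilon=(\sqrt{1-\varepsilon},\sqrt{\varepsilon})\in\mathbb{C}^2$.

\begin{lemma}\label{pure}
For every admissible $R$ there is a probability measure $\mu$ on $[0,+\infty]$ such that
\begin{equation}\label{rep}
R(\psi\|\omega)=\int K_a(X_{\psi,\omega})\,\mu(da)
\end{equation}
for all finite-dimensional $\omega$ and all unit vectors $\psi\in\supp\omega$.
\end{lemma}

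\emph{Proof.} The projections of $\psi$ onto the eigenspaces of $\omega$ span a subspace that contains $\psi$
and reduces $\omega$. By Lemma \ref{elem}(a) we may restrict $\omega$ to this subspace. The restricted pair is
determined, up to a unitary map, by the distribution of $X_{\psi,\omega}$. Hence
$R(\psi\|\omega)=F(X_{\psi,\omega})$, where $F$ is a function of finitely supported distributions. It is
finite by (\ref{bounds}).

Clearly $F(c)=c$, and $F$ is additive for independent variables since $R$ is additive. Let $X\leq Y$ be
random variables on a finite set with probabilities $p_i$. Lemma \ref{elem}(b), applied to the vector
$(\sqrt{p_i})_i$ and the diagonal operators $e^{-Y}\leq e^{-X}$, gives $F(X)\leq F(Y)$. It follows that
$|F(X)-F(Y)|\leq\|X-Y\|_\infty$ for any $X$ and $Y$ with finitely many values. So the formula
$F(X)=\lim_N F(\lfloor NX\rfloor/N)$ extends $F$ to all bounded random variables and preserves the three
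properties. The theorem quoted in Section 2.1 gives (\ref{rep}) with a measure $\mu$ on $[-\infty,+\infty]$.

Take $\psi=\psi_\varepsilon$ with $\varepsilon\in(0,1)$ and $\omega=\diag(1,e^{-t})$ with $t>0$. Then
$t^{-1}K_a(X_{\psi,\omega})$ lies in $[0,1]$. As $t\to+\infty$ it tends to $1$ if $a>0$, to $\varepsilon$
if $a=0$, and to $0$ if $a<0$. Therefore
\begin{equation}\label{slope}
\lim_{t\to+\infty}t^{-1}R(\psi_\varepsilon\|\diag(1,e^{-t}))=\mu((0,+\infty])+\varepsilon\mu(\{0\}).
\end{equation}
Since $R\geq D$, this limit is at least $\varepsilon$. Letting $\varepsilon\to1$ we get
$\mu([0,+\infty])=1$. $\Box$

\section{The main result}

For an admissible $R$ let $\varkappa(R)$ be the least number $c\in[0,1]$ such that
$$
R(\rho\|\sigma)\leq(1-c)D(\rho\|\sigma)+c\widehat{D}(\rho\|\sigma)
$$
for all finite-dimensional states with $\supp\rho\subseteq\supp\sigma$. By (\ref{bounds}) and (\ref{approx}),
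\begin{equation}\label{k-zero}
\varkappa(R)=0\quad\Leftrightarrow\quad R=D.
\end{equation}

We now describe a channel that detects this number. Let $\H$ have an orthonormal basis $\{e_i\}_{i\geq0}$,
let $\H_n$ be the span of $e_0,\dots,e_n$, and let $\Pi_n$ be the projector onto $\H_n$. Put $g_0=e_0$ and
$$
g_j=(g_{j-1}+e_j)/\sqrt2,\qquad h_j=(g_{j-1}-e_j)/\sqrt2,\qquad j\geq1.
$$
Then $h_1,\dots,h_n,g_n$ is an orthonormal basis of $\H_n$, and
\begin{equation}\label{g-n}
g_n=2^{-n/2}\Big(e_0+\sum_{i=1}^n2^{(i-1)/2}e_i\Big).
\end{equation}
Since $g_n\to0$ weakly, $\{h_j\}_{j\geq1}$ is an orthonormal basis of $\H$. Let
$$
\varrho_0=\sum_{i\geq0}2^{-i-1}\pr{e_i},\qquad p_j=\langle h_j|\varrho_0|h_j\rangle=(j+2)2^{-j-2},\quad j\geq1.
$$
Define states $\tau_j$, $j\in\mathbb{Z}$, on $\H$ by
$$
\tau_0=\Pi_0,\qquad\tau_j=p_j^{-1}\varrho_0^{1/2}\pr{h_j}\varrho_0^{1/2},\qquad
\tau_{-j}=j^{-1}(\Pi_j-\tau_j),\qquad j\geq1.
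$$
The required channel maps states on $\ell^2(\mathbb{Z})$ to states on $\H$:
$$
\Gamma(\rho)=\sum_{j\in\mathbb{Z}}\langle j|\rho|j\rangle\,\tau_j.
$$
We will apply it to the diagonal states
$$
\pi_0=\sum_{j\geq1}p_j\pr{j},\qquad\pi_n=c_n^{-1}\sum_{j=1}^np_j\pr{j},\quad n\geq1,
$$
$$
\vartheta_t=Z_t^{-1}\Big(\pr{0}+\sum_{j\geq1}e^{-t-j^2}\big(\pr{j}+j\,\pr{{-j}}\big)\Big),\quad t\geq0,
$$
where $c_n$ and $Z_t$ are normalizing constants. Note that $c_n\to1$, $\pi_n\to\pi_0$ and $1\leq Z_t\leq2$.
None of these objects depends on $R$.

\begin{theorem}\label{main}
Let $R$ be an admissible relative entropy.\smallskip

{\rm A)} For every $t\geq0$ the value $R(\pi_0\|\vartheta_t)$ is finite and
$\djn(\{R(\pi_n\|\vartheta_t)\}_n)=0$, while
\begin{equation}\label{rate}
\lim_{t\to+\infty}t^{-1}\,\djn(\{R(\Gamma(\pi_n)\|\Gamma(\vartheta_t))\}_n)=\varkappa(R)/2.
\end{equation}

{\rm B)} The following properties, in which all separable Hilbert spaces are allowed, are equivalent:
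\begin{enumerate}[(i)]
\item $R=D$;
\item inequality (\ref{J}) holds for every channel $\Phi$ and all sequences of states $\rho_n\to\rho_0$,
$\sigma_n\to\sigma_0$ with $R(\rho_0\|\sigma_0)<+\infty$;
\item implication (\ref{C}) holds for all such channels and sequences;
\item $R(\rho_n\|\sigma)\to R(\rho_0\|\sigma)$ for all states $\rho_n,\rho_0,\sigma$ such that
$R(\rho_0\|\sigma)<+\infty$ and $b_n\rho_n$ increases to $\rho_0$ for some numbers $b_n>0$.
\end{enumerate}
\end{theorem}

\emph{Proof.} A) Below, $O(1)$ denotes a quantity bounded uniformly in $t\geq0$. The input states commute,
so $R=D$ on them. Since $p_j$ decreases exponentially,
\begin{equation}\label{input}
\lim_{n\to+\infty}D(\pi_n\|\vartheta_t)=D(\pi_0\|\vartheta_t)=\sum_{j\geq1}p_j(\ln p_j+t+j^2+\ln Z_t)=t+O(1).
\end{equation}
This proves the claims about the input.

We have $\Gamma(\pi_0)=\varrho_0$ and
$$
\varrho_n\doteq\Gamma(\pi_n)=c_n^{-1}\varrho_0^{1/2}(\Pi_n-\pr{g_n})\varrho_0^{1/2},\qquad n\geq1,
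$$
$$
\varsigma_t\doteq\Gamma(\vartheta_t)=Z_t^{-1}\Big(\Pi_0+\sum_{j\geq1}e^{-t-j^2}\Pi_j\Big).
$$
The operators $c_n\varrho_n$ increase to $\varrho_0$. The state $\varsigma_t$ is diagonal in the basis
$\{e_i\}$, with eigenvalues $s_i$ such that
\begin{equation}\label{eig}
\tfrac12\leq s_0\leq1,\qquad\tfrac12e^{-t-i^2}\leq s_i\leq2e^{-t-i^2},\quad i\geq1.
\end{equation}
Hence $-\Tr\varrho_0\ln\varsigma_t=t/2+O(1)$. As $\varrho_0$ has finite entropy and commutes with $\varsigma_t$,
\begin{equation}\label{base}
R(\varrho_0\|\varsigma_t)=D(\varrho_0\|\varsigma_t)=t/2+O(1).
\end{equation}

For $n\geq1$ the space $\H_n$ supports $\varrho_n$ and reduces $\varsigma_t$. Collapsing $\H_n^\perp$ to one
dimension is therefore reversible on the pair $(\varrho_n,\varsigma_t)$, and Lemma \ref{elem}(a) gives
\begin{equation}\label{restr}
R(\varrho_n\|\varsigma_t)=R(\varrho_n\|\,\varsigma_t|_{\H_n}),
\end{equation}
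where the pair on the right is regarded as a pair on $\H_n$. The same is true for $D$ and $\widehat{D}$.\smallskip

\emph{Upper bound.} By monotonicity, $\widehat{D}(\varrho_n\|\varsigma_t)\leq D(\pi_n\|\vartheta_t)$. Also,
$$
D(\varrho_n\|\varsigma_t)\leq-\Tr\varrho_n\ln\varsigma_t\leq-c_n^{-1}\Tr\varrho_0\ln\varsigma_t.
$$
So (\ref{input}), (\ref{restr}) and the definition of $\varkappa(R)$ imply that
$$
\limsup_{n\to+\infty}R(\varrho_n\|\varsigma_t)\leq(1-\varkappa(R))\,t/2+\varkappa(R)\,t+O(1).
$$
By (\ref{base}), the jump in (\ref{rate}) is at most $\varkappa(R)t/2+O(1)$.\smallskip

\emph{Lower bound.} Fix $n\geq1$ and work in $\H_n$. The kernel of $\varrho_n$ is spanned by
$\varrho_0^{-1/2}g_n$, which by (\ref{g-n}) is proportional to
$$
l_n=e_0+\sum_{i=1}^n2^{i-1/2}e_i.
$$
Thus, modulo this kernel, $e_0$ is a combination of vectors on which $\varsigma_t$ is very small.
Lemma \ref{key} below turns this fact into a lower bound on $R$ that survives the limit $n\to+\infty$,
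although $\varrho_0$ has no kernel.

Let $P$ be the projector onto $\supp\varrho_n$ and $u=Pe_0/\|Pe_0\|$. The number
$\|Pe_0\|^2=1-\|l_n\|^{-2}$ is at least $1/2$ and tends to $1$ as $n\to+\infty$. Since $Pl_n=0$, we obtain
$$
u=\sum_{i=1}^n\gamma_iPe_i\quad\textrm{with}\quad|\gamma_i|\leq2^i,
$$
and
$$
w_n\doteq\langle u|\varrho_n|u\rangle=\|Pe_0\|^{-2}\langle e_0|\varrho_n|e_0\rangle\to1/2\quad\textrm{as}\quad n\to+\infty.
$$
Let $\sigma=\frac12e^t\varsigma_t|_{\H_n}$. By (\ref{eig}), $\langle u|\sigma|u\rangle\leq e^t$ and
$\langle e_i|\sigma|e_i\rangle\leq e^{-i^2}$ for $i\geq1$. The range of the projector $P-\pr{u}$ is
orthogonal to $e_0$, so
$$
\Tr(P-\pr{u})\sigma\leq\sum_{i\geq1}e^{-i^2}<1.
$$
Hence, for any $a,\delta\in(0,1)$, Lemma \ref{key} applies with $f_i=e_i$, $\lambda_i=e^{-i^2/2}$ and the constant
$$
C_\delta=1+\sum_{i\geq1}2^ie^{-\delta i^2/2}<+\infty,
$$
which depends neither on $n$ nor on $t$. By (\ref{restr}),
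$R(\varrho_n\|\varsigma_t)=R(\varrho_n\|\sigma)+t-\ln2$. So we obtain
$$
\liminf_{n\to+\infty}R(\varrho_n\|\varsigma_t)\geq t-\tfrac12\mu([0,a))\,t-a^{-1}\big(\delta t+\ln(2C_\delta^2)\big)-2\ln2,
$$
where $\mu$ is the measure in Lemma \ref{pure}. Together with (\ref{base}) this gives
$$
\liminf_{t\to+\infty}t^{-1}\,\djn(\{R(\varrho_n\|\varsigma_t)\}_n)\geq\tfrac12\mu([a,+\infty])-\delta/a.
$$
Let $\delta\to0$ and then $a\to0$. The right-hand side tends to $\frac12\mu((0,+\infty])$, which equals
$\varkappa(R)/2$ by Lemma \ref{upper} below. This proves (\ref{rate}).\smallskip

B) The implication (i)$\Rightarrow$(ii) is Theorem 1 in \cite{NMP}, and (ii)$\Rightarrow$(iii) holds because
jumps are nonnegative.

To prove (i)$\Rightarrow$(iv), write $\rho_0=b_n\rho_n+(1-b_n)\rho_n'$ with a state $\rho_n'$. By
Proposition 5.24 in \cite{OP},
$$
D(\rho_0\|\sigma)\geq b_nD(\rho_n\|\sigma)+(1-b_n)D(\rho'_n\|\sigma)+b_n\ln b_n+(1-b_n)\ln(1-b_n).
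$$
Since $b_n\to1$, it follows that $\limsup_nD(\rho_n\|\sigma)\leq D(\rho_0\|\sigma)$. Lower semicontinuity
then gives (iv).

Each of (iii) and (iv) implies that $\djn(\{R(\varrho_n\|\varsigma_t)\}_n)=0$ for all $t$. Then
$\varkappa(R)=0$ by (\ref{rate}), and (i) follows from (\ref{k-zero}). $\Box$

\begin{lemma}\label{key}
Let $R$ be admissible and $\mu$ the measure in Lemma \ref{pure}. Let $\rho$ be a state and $\sigma\neq0$ a
positive operator on a finite-dimensional space. Let $P$ be the projector onto $\supp\rho$, $u$ a unit vector
in $\supp\rho$, and $w=\langle u|\rho|u\rangle$. Assume that
$$
\langle u|\sigma|u\rangle\leq e^t,\qquad\Tr(P-\pr{u})\sigma\leq1,\qquad u=\sum_{i=1}^n\gamma_iPf_i,
$$
where $t\geq0$ and the $f_i$ are unit vectors with $\langle f_i|\sigma|f_i\rangle\leq\lambda_i^2$,
$\lambda_i\in(0,1]$. If $a,\delta\in(0,1)$ and $C\geq\max\{1,\sum_i|\gamma_i|\lambda_i^\delta\}$, then
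$$
R(\rho\|\sigma)\geq-\mu([0,a))\,wt-a^{-1}\big(\delta t+\ln(2C^2)\big)-\ln2.
$$
\end{lemma}

\emph{Proof.} We will convert $k$ copies of $(\rho,\sigma)$ into a qubit pair with a pure first argument, to
which (\ref{rep}) applies. Put
$$
\theta=e^{-kt/2},\qquad\lambda_*=\min_i\lambda_i,\qquad M=C^k(\lambda_*\theta)^{-\delta}.
$$

\emph{Step 1.} We claim that for each $r=0,\dots,k$ there is a vector $\xi_r$ in the $r$-th tensor power such that
\begin{equation}\label{lift}
P^{\otimes r}\xi_r=u^{\otimes r},\qquad\|\xi_r\|\leq M,\qquad\langle\xi_r|\sigma^{\otimes r}|\xi_r\rangle\leq M^2.
\end{equation}
It is obtained by replacing the factors $u$ by $\sum_i\gamma_if_i$ one at a time, with a stopping rule.

For a word $\mathbf{i}=(i_1,\dots,i_l)$ with letters in $\{1,\dots,n\}$ put
$\gamma_{\mathbf{i}}=\gamma_{i_1}\cdots\gamma_{i_l}$ and $\lambda_{\mathbf{i}}=\lambda_{i_1}\cdots\lambda_{i_l}$,
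empty products being equal to $1$. Grow a tree from the empty word by the following rule. A word is a leaf
if it has length $r$ or if $\lambda_{\mathbf{i}}<\theta$. Otherwise all its $n$ one-letter extensions are
attached to it. Let $\mathcal{L}$ be the set of leaves and
$$
\xi_r=\sum_{\mathbf{i}\in\mathcal{L}}\gamma_{\mathbf{i}}\,\zeta_{\mathbf{i}},\qquad
\zeta_{\mathbf{i}}=f_{i_1}\otimes\dots\otimes f_{i_l}\otimes u^{\otimes(r-l)}.
$$
Since $\sum_i\gamma_iPf_i=u=Pu$, replacing a word in such a sum by its $n$ extensions does not change the
image of the sum under $P^{\otimes r}$. This gives the first relation in (\ref{lift}). The same replacement
does not increase the sum of the numbers $C^{-l}|\gamma_{\mathbf{i}}|\lambda_{\mathbf{i}}^\delta$, where $l$
is the length of $\mathbf{i}$. Hence
\begin{equation}\label{kraft}
\sum_{\mathbf{i}\in\mathcal{L}}|\gamma_{\mathbf{i}}|\lambda_{\mathbf{i}}^\delta\leq C^k.
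\end{equation}

By the stopping rule, every leaf satisfies $\lambda_{\mathbf{i}}\geq\lambda_*\theta$. So (\ref{kraft}) gives
$\|\xi_r\|\leq\sum_{\mathbf{i}\in\mathcal{L}}|\gamma_{\mathbf{i}}|\leq M$. Every leaf also satisfies
$$
\|(\sigma^{\otimes r})^{1/2}\zeta_{\mathbf{i}}\|\leq\lambda_{\mathbf{i}}\,e^{(r-l)t/2}\leq(\lambda_{\mathbf{i}}/\theta)^\delta.
$$
Indeed, for $l=r$ the second inequality follows from $\lambda_{\mathbf{i}}\leq1$ and $\theta\leq1$. For $l<r$
the middle term is at most $\lambda_{\mathbf{i}}/\theta$, which is less than $1$. Now (\ref{kraft}) and the
triangle inequality give the third relation in (\ref{lift}).\smallskip

\emph{Step 2.} Let $v_r=\xi_r-u^{\otimes r}$, so that $P^{\otimes r}v_r=0$ and $\|v_r\|\leq M$. Put
$N=2^{k/2}M$ and $Q=P-\pr{u}$. Consider the operators
$$
L_r=|0\rangle\langle u^{\otimes r}|+N^{-1}|1\rangle\langle v_r|
$$
with values in $\mathbb{C}^2$. For a set $S\subseteq\{1,\dots,k\}$ of size $r$ let $\Psi_S$ be the completely
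positive map that acts as $X\mapsto L_rXL_r^*$ on the tensor factors in $S$ and as $X\mapsto\Tr QX$ on each
of the other factors. With the factors in $S$ written first,
$$
\Psi_S^*(I)=\pr{u}^{\otimes r}\otimes Q^{\otimes(k-r)}+N^{-2}\pr{v_r}\otimes Q^{\otimes(k-r)}.
$$
The first terms, summed over all $S$, give $P^{\otimes k}$. Each second term is at most
$2^{-k}(I-P^{\otimes k})$. So, for any fixed $w'>w$, the map
$$
\Psi=\sum_{|S|\leq w'k}\Psi_S
$$
is a quantum operation. As $\rho^{\otimes r}v_r=0$, we have $\Psi_S(\rho^{\otimes k})=w^r(1-w)^{k-r}\pr{0}$.
By the law of large numbers, $\Psi(\rho^{\otimes k})=(1-\varepsilon_k)\pr{0}$ with $\varepsilon_k\to0$.

Let $\omega=\Psi(\sigma^{\otimes k})+\pr{0}$, and write $\psi=|0\rangle$. Additivity and Lemma \ref{elem}(c) give
\begin{equation}\label{to-pure}
kR(\rho\|\sigma)\geq R(\psi\|\omega)-\varepsilon_kk\ln\Tr\sigma-\ln2.
\end{equation}

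\emph{Step 3.} Let $\chi=|0\rangle+N|1\rangle$. Then $L_r^*\psi=u^{\otimes r}$ and $L_r^*\chi=\xi_r$.
Using $\Tr Q\sigma\leq1$ and (\ref{lift}) we get
$$
\langle\psi|\omega|\psi\rangle\leq2^ke^{w'kt}+1,\qquad\langle\chi|\omega|\chi\rangle\leq2^kM^2+1=\|\chi\|^2.
$$
By Jensen's inequality the first bound gives $K_0(X_{\psi,\omega})\geq-\ln(2^ke^{w'kt}+1)$, and the second
gives $\langle\chi|\omega^a|\chi\rangle\leq\|\chi\|^2$. Since $\psi\in\supp\omega$, the Cauchy--Schwarz
inequality shows that
$$
1=|\langle\psi|\chi\rangle|^2\leq\langle\psi|\omega^{-a}|\psi\rangle\langle\chi|\omega^a|\chi\rangle.
$$
Thus $K_a(X_{\psi,\omega})\geq-a^{-1}\ln(2^kM^2+1)$. The integrand in (\ref{rep}) is at least $K_0$ on
$[0,a)$ and at least $K_a$ on $[a,+\infty]$. Hence
$$
R(\psi\|\omega)\geq-\mu([0,a))\ln(2^ke^{w'kt}+1)-a^{-1}\ln(2^kM^2+1).
$$
Here $2^kM^2=\lambda_*^{-2\delta}(2C^2e^{\delta t})^k$. Substitute this bound in (\ref{to-pure}), divide by
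$k$, let $k\to+\infty$, and then let $w'\to w$. $\Box$\medskip

The proof of the next lemma adapts Matsumoto's asymptotic reverse test \cite{Mat}. The classical source of
that test is supplemented by a pure qubit source, obtained by purification (cf.\ \cite{MSR}).

\begin{lemma}\label{upper}
If $R$ is admissible and $\mu$ is as in Lemma \ref{pure}, then $\varkappa(R)=\mu((0,+\infty])$.
\end{lemma}

\emph{Proof.} Let $m=\mu((0,+\infty])$. For $\varepsilon=1/2$ the limit (\ref{slope}) equals $(1+m)/2$. The
corresponding limits for $D$ and $\widehat{D}$ are $1/2$ and $1$. Hence $\varkappa(R)\geq m$.

For the converse we may assume that $\sigma\geq e^{-z}I$ for some $z\geq0$. Fix $\varepsilon\in(0,1)$ and put
$$
x=D(\rho\|\sigma)+3\varepsilon,\qquad y=\widehat{D}(\rho\|\sigma)+3\varepsilon,
$$
so that $0<x\leq y$. We use two approximations of $\rho^{\otimes k}$ for large $k$.

Let $E_k$ be the spectral projector of $\sigma^{\otimes k}$ for the eigenvalues
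$\geq e^{k(\Tr\rho\ln\sigma-\varepsilon)}$. Let $E'_k$ be the spectral projector of $\rho^{\otimes k}$ for
the eigenvalues $\leq e^{k(\Tr\rho\ln\rho+\varepsilon)}$. Then
$$
E_kE'_k\rho^{\otimes k}E_k\leq e^{k(\Tr\rho\ln\rho+\varepsilon)}E_k\leq e^{k(x-\varepsilon)}\sigma^{\otimes k}.
$$
The probabilities of both projectors in the state $\rho^{\otimes k}$ tend to $1$ by the law of large numbers.
After normalization, the gentle measurement lemma \cite{Wilde} gives states $\tilde\rho_k$ such that
$$
\tilde\rho_k\leq e^{kx}\sigma^{\otimes k},\qquad\|\tilde\rho_k-\rho^{\otimes k}\|_1\to0.
$$

By \cite{Mat}, $(\rho,\sigma)$ is the image under a channel of a pair $(p,q)$ of finite probability
distributions with $D(p\|q)=\widehat{D}(\rho\|\sigma)$. Separating the words on which
$p^{\otimes k}\leq e^{ky}q^{\otimes k}$ from the rest, we obtain states $\rho'_k$ and $\rho''_k$ such that
$$
\rho^{\otimes k}=(1-\eta_k)\rho'_k+\eta_k\rho''_k,\qquad\rho'_k\leq2e^{ky}\sigma^{\otimes k},\qquad\eta_k\to0.
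$$

The fidelity of $\tilde\rho_k$ and $\rho'_k$ tends to $1$. By Uhlmann's theorem \cite{Wilde}, for large $k$
these states have purifications $\varphi$ and $\varphi'$, respectively, with
$\langle\varphi|\varphi'\rangle\geq\sqrt{1-\varepsilon}$. By adding a qubit to the purifying system we can
make the overlap exactly $\sqrt{1-\varepsilon}$. Then
$\varphi'=\sqrt{1-\varepsilon}\,\varphi+\sqrt{\varepsilon}\,\varphi^\perp$ with a unit vector
$\varphi^\perp$ orthogonal to $\varphi$, and
$$
\varepsilon\pr{\varphi^\perp}\leq2\pr{\varphi'}+2\pr{\varphi}.
$$
Let $\Theta$ be the isometry $|0\rangle\mapsto\varphi$, $|1\rangle\mapsto\varphi^\perp$ followed by the trace
over the purifying system, and let $\omega=\diag(e^{-kx},e^{-ky})$. Then
$$
\Theta(\pr{\psi_\varepsilon})=\rho'_k,\qquad\Theta(\omega)\leq(1+6/\varepsilon)\sigma^{\otimes k}.
$$

Consider the following channel on two qubits. It measures the second qubit, applies $\Theta$ to the first one
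on the outcome $0$, and prepares $\rho''_k$ on the outcome $1$. This channel maps
$\pr{\psi_\varepsilon}\otimes\diag(1-\eta_k,\eta_k)$ to $\rho^{\otimes k}$. It maps
$\omega\otimes\diag(1,e^{-kz})$ to
$$
\Theta(\omega)+e^{-kz}(\Tr\omega)\rho''_k\leq(3+6/\varepsilon)\sigma^{\otimes k}.
$$
So Lemma \ref{elem}(b) and additivity give
$$
kR(\rho\|\sigma)\leq R(\psi_\varepsilon\|\omega)+\eta_kkz+\ln(3+6/\varepsilon).
$$
The variable $X_{\psi_\varepsilon,\omega}$ has mean $k(x+\varepsilon(y-x))$ and maximum $ky$. By (\ref{rep}),
$$
R(\psi_\varepsilon\|\omega)\leq(1-m)k(x+\varepsilon(y-x))+mky.
$$
Dividing by $k$ and letting $k\to+\infty$ and then $\varepsilon\to0$, we obtain
$R(\rho\|\sigma)\leq(1-m)D(\rho\|\sigma)+m\widehat{D}(\rho\|\sigma)$. $\Box$

\section{The finite-dimensional case}

For $\alpha\in(0,1)$ and finite-dimensional states with $\supp\rho\subseteq\supp\sigma$ let
$$
H_\alpha(\rho\|\sigma)=\alpha^{-1}\Tr\rho\ln(\rho^{\alpha/2}\sigma^{-\alpha}\rho^{\alpha/2}),
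$$
and let $H_\alpha(\rho\|\sigma)=+\infty$ if the inclusion fails. These quantities were introduced by Hiai and
Petz \cite{HP-2} as upper bounds on $D$, and they appear among the relative entropies in \cite{Char}. Put
$$
R_*(\rho\|\sigma)=\int_0^1H_\alpha(\rho\|\sigma)\,d\alpha.
$$

\begin{theorem}\label{fin}
The function $R_*$ extends to an admissible relative entropy with $\varkappa(R_*)=1$, so that $R_*\neq D$.
It satisfies (\ref{J}) for every channel $\Phi$ with finite-dimensional input and output and all sequences of
states $\rho_n\to\rho_0$, $\sigma_n\to\sigma_0$ with $R_*(\rho_0\|\sigma_0)<+\infty$.
\end{theorem}

\emph{Proof.} All spaces below are finite-dimensional. We use a variational representation modelled on
Kosaki's formula for $D$ \cite{Kos}. The parallel sum $A:B$ of positive operators \cite{AD} satisfies
\begin{equation}\label{par-min}
\langle\xi|A:B|\xi\rangle=\min_\zeta\big\{\langle\xi-\zeta|A|\xi-\zeta\rangle+\langle\zeta|B|\zeta\rangle\big\},
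\end{equation}
and the minimum is attained at $\zeta=(A+B)^{-1}A\xi$. If $\supp A\subseteq\supp B$, then
\begin{equation}\label{par-exp}
A:B=A^{1/2}(I+A^{1/2}B^{-1}A^{1/2})^{-1}A^{1/2}.
\end{equation}
For $x>0$ and arbitrary states $\rho,\sigma$ define
$$
T_{\alpha,x}(\rho\|\sigma)=\Tr\rho^{1-\alpha}(\rho^\alpha:x\sigma^\alpha),\qquad
W_{\alpha,x}(\rho\|\sigma)=\frac1{1+x}-\frac{T_{\alpha,x}(\rho\|\sigma)}x.
$$
Since the minimizer in (\ref{par-min}) is linear in $\xi$,
$$
T_{\alpha,x}(\rho\|\sigma)=\min_X\Tr\rho^{1-\alpha}\big[(I-X)^*\rho^\alpha(I-X)+xX^*\sigma^\alpha X\big].
$$
So $W_{\alpha,x}$ is lower semicontinuous. It is monotone under channels by the Lieb--Uhlmann inequality \cite{Uhl}
$$
\Tr\rho^{1-\alpha}\,\Phi^*(X)^*\,\tau^\alpha\,\Phi^*(X)\leq\Tr\Phi(\rho)^{1-\alpha}X^*\,\Phi(\tau)^\alpha X,
$$
which is valid for any channel $\Phi$, states $\rho,\tau$ and operator $X$. Taking the trace as the channel we
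see that $W_{\alpha,x}\geq0$.

We have
\begin{equation}\label{int}
H_\alpha(\rho\|\sigma)=\alpha^{-1}\int_0^{+\infty}W_{\alpha,x}(\rho\|\sigma)\,dx.
\end{equation}
Indeed, if $\supp\rho\subseteq\supp\sigma$, then (\ref{par-exp}) gives
$x^{-1}T_{\alpha,x}=\Tr\rho(x+\rho^{\alpha/2}\sigma^{-\alpha}\rho^{\alpha/2})^{-1}$, and (\ref{int}) is the
usual integral formula for the logarithm. Otherwise $\rho$ has weight $\varepsilon>0$ on the kernel of
$\sigma$. Measuring the projector onto this kernel shows that $T_{\alpha,x}\leq1-\varepsilon$, so the
integral diverges.

By (\ref{int}) and Fatou's lemma, $R_*$ is nonnegative, monotone and lower semicontinuous. Each $H_\alpha$ is
additive and equals $D$ on commuting pairs, so the same is true of $R_*$. Hence $R_*$ has an admissible
extension (Section 2.2). Since $H_\alpha(\psi\|\omega)=K_\alpha(X_{\psi,\omega})$, formula (\ref{rep}) holds
for $R_*$ with the Lebesgue measure on $[0,1]$. By Lemma \ref{upper}, $\varkappa(R_*)=1$.

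To prove (\ref{J}) we may assume that its right-hand side is finite and, after dropping finitely many terms,
that $R_*(\rho_n\|\sigma_n)$ is bounded. Then $R_*(\Phi(\rho_n)\|\Phi(\sigma_n))$ is bounded too. By
Lemma \ref{cont} below, the nonnegative functions
$$
(\alpha,x)\mapsto W_{\alpha,x}(\rho_n\|\sigma_n)-W_{\alpha,x}(\Phi(\rho_n)\|\Phi(\sigma_n))
$$
converge pointwise to the same expression with $n=0$. Fatou's lemma gives
$$
\liminf_{n\to+\infty}\big[R_*(\rho_n\|\sigma_n)-R_*(\Phi(\rho_n)\|\Phi(\sigma_n))\big]
\geq R_*(\rho_0\|\sigma_0)-R_*(\Phi(\rho_0)\|\Phi(\sigma_0)),
$$
which implies (\ref{J}). $\Box$

\begin{lemma}\label{cont}
Let $\rho_n\to\rho_0$ and $\sigma_n\to\sigma_0$ be states on a finite-dimensional space such that
$\sup_{n\geq0}R_*(\rho_n\|\sigma_n)<+\infty$. Then
$\rho_n^\alpha:x\sigma_n^\alpha\to\rho_0^\alpha:x\sigma_0^\alpha$ for all $\alpha\in(0,1)$ and $x>0$.
\end{lemma}

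\emph{Proof.} The assumption implies that $\supp\rho_n\subseteq\supp\sigma_n$ for all $n\geq0$. It is enough
to show that every subsequence has a further subsequence with the claimed limit. By Fatou's lemma we may
therefore assume that $H_\beta(\rho_n\|\sigma_n)\leq M$ for all $n\geq1$, for some $\beta\in(\alpha,1)$ and
$M<+\infty$.

The function $x\mapsto T_{\beta,x}$ is nondecreasing. Integrating in (\ref{int}) only over $[1,y]$ we get
$$
M\geq\big(1-T_{\beta,y}(\rho_n\|\sigma_n)\big)\ln y-\ln2.
$$
Choose $y>1$ such that $(M+\ln2)/\ln y<\lambda$, where $\lambda$ is the least positive eigenvalue of $\rho_0$.
We may assume that the operators $G_n=\rho_n^\beta:y\sigma_n^\beta$ converge to an operator $G$. Since
$0\leq G\leq\rho_0^\beta$, we can write $G=\rho_0^{\beta/2}V\rho_0^{\beta/2}$, where $V$ acts on
$\supp\rho_0$ and $0\leq V\leq I$. Then
$$
\Tr\rho_0(I-V)=\lim_{n\to+\infty}\big(1-T_{\beta,y}(\rho_n\|\sigma_n)\big)<\lambda.
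$$
So $\|I-V\|<1$, and the range of $G$ is the whole of $\supp\rho_0$.

Let $\eta\in\supp\rho_0$. Write $\eta=G\zeta$ and put $\eta_n=G_n\zeta$, so that $\eta_n\to\eta$. The
inequalities $G_n\leq\rho_n^\beta$ and $G_n\leq y\sigma_n^\beta$ imply that
$$
\eta_n=\rho_n^{\beta/2}u_n=\sigma_n^{\beta/2}v_n
$$
for some bounded sequences $\{u_n\}$ and $\{v_n\}$. Thus $\eta_n\in\supp\rho_n$, and the vectors
$\rho_n^{-\alpha/2}\eta_n=\rho_n^{(\beta-\alpha)/2}u_n$ are bounded. Each of their limit points has the form
$\rho_0^{(\beta-\alpha)/2}u$ with $\rho_0^{\beta/2}u=\eta$, and so equals $\rho_0^{-\alpha/2}\eta$.
The same argument applies to $\sigma_n$. Hence
\begin{equation}\label{recov}
\rho_n^{-\alpha/2}\eta_n\to\rho_0^{-\alpha/2}\eta,\qquad\sigma_n^{-\alpha/2}\eta_n\to\sigma_0^{-\alpha/2}\eta.
\end{equation}

For $\supp A\subseteq\supp B$ formula (\ref{par-exp}) gives
$$
\langle\xi|A:B|\xi\rangle=\max_{\eta\in\supp A}\big\{2\,\mathrm{Re}\langle\eta|\xi\rangle-\|A^{-1/2}\eta\|^2-\|B^{-1/2}\eta\|^2\big\}.
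$$
Using the vectors $\eta_n$ in this formula, we see from (\ref{recov}) that
$$
\liminf_{n\to+\infty}\langle\xi|\rho_n^\alpha:x\sigma_n^\alpha|\xi\rangle\geq\langle\xi|\rho_0^\alpha:x\sigma_0^\alpha|\xi\rangle
$$
for every $\xi$. The opposite inequality for the upper limit follows from (\ref{par-min}). $\Box$

\begin{thebibliography}{99}

\bibitem{AD} W.N. Anderson, R.J. Duffin, ``Series and parallel addition of matrices'',
J. Math. Anal. Appl. 26, 576--594 (1969).

\bibitem{BS} V.P. Belavkin, P. Staszewski, ``$C^*$-algebraic generalization of relative entropy and entropy'',
Ann. Inst. H. Poincar\'e A 37, 51--58 (1982).

\bibitem{CC} \'A. Capel, P. Costa Rico, ``Geodesic quantum $f$-divergences'', arXiv:2608.15833.

\bibitem{Char} ``Characterization of additive quantum R\'enyi divergences'', arXiv:2612.50025.

\bibitem{Gour} G. Gour, ``A single physical principle determines quantum relative entropy'', arXiv:2607.01712.

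\bibitem{GT} G. Gour, M. Tomamichel, ``Optimal extensions of resource measures and their applications'',
Phys. Rev. A 102, 062401 (2020); arXiv:2006.12408.

\bibitem{Hiai} F. Hiai, ``Quantum $f$-divergences in von Neumann algebras. II. Maximal $f$-divergences'',
J. Math. Phys. 60, 012203 (2019).

\bibitem{HP-1} F. Hiai, D. Petz, ``The proper formula for relative entropy and its asymptotics in quantum
probability'', Commun. Math. Phys. 143, 99--114 (1991).

\bibitem{HP-2} F. Hiai, D. Petz, ``The Golden--Thompson trace inequality is complemented'',
Linear Algebra Appl. 181, 153--185 (1993).

\bibitem{Kos} H. Kosaki, ``Relative entropy of states: a variational expression'',
J. Operator Theory 16, 335--348 (1986).

\bibitem{Mat} K. Matsumoto, ``Reverse test and characterization of quantum relative entropy'', arXiv:1010.1030.

\bibitem{MSR} G. Mazzola, D. Sutter, R. Renner, ``Uhlmann's theorem for relative entropies'', arXiv:2502.01749.

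\bibitem{MBV} M. Mosonyi, G. Bunth, P. Vrana, ``Geometric relative entropies and barycentric R\'enyi
divergences'', arXiv:2207.14282.

\bibitem{MH} M. Mosonyi, F. Hiai, ``Some continuity properties of quantum R\'enyi divergences'', arXiv:2209.00646.

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack, O. Tamuz, ``Monotone additive statistics'',
Econometrica 92, 995--1031 (2024); arXiv:2102.00618.

\bibitem{OP} M. Ohya, D. Petz, \emph{Quantum Entropy and Its Use}, Springer, Berlin, 2004.

\bibitem{REC} M.E. Shirokov, ``Convergence criterion for the quantum relative entropy and its use'', arXiv:2205.10341.

\bibitem{NMP} M.E. Shirokov, ``New monotonicity property of the quantum relative entropy'', arXiv:2212.07999.

\bibitem{LSD} M.E. Shirokov, ``Lower semicontinuity of the relative entropy disturbance and its corollaries'',
arXiv:2302.04809.

\bibitem{Uhl} A. Uhlmann, ``Relative entropy and the Wigner--Yanase--Dyson--Lieb concavity in an interpolation
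theory'', Commun. Math. Phys. 54, 21--32 (1977).

\bibitem{Ume} H. Umegaki, ``Conditional expectation in an operator algebra. IV'',
Kodai Math. Sem. Rep. 14, 59--85 (1962).

\bibitem{Wilde} M.M. Wilde, \emph{Quantum Information Theory}, Cambridge University Press, 2013.

\bibitem{WGE} H. Wilming, R. Gallego, J. Eisert, ``Axiomatic characterization of the quantum relative entropy
and free energy'', Entropy 19, 241 (2017); arXiv:1702.08473.

\end{thebibliography}

\end{document}
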